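# The price of zero error: exact $k$-wise shuffles and a second tall-cache condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Afshani et al. recently showed that, with a tall cache, an exactly 2-wise independent permutation costs only a linear number of I/Os. We study how far exact independence can be pushed. Let $N$ indivisible elements occupy $n=N/B$ blocks of size $B$, let the fast memory hold $m$ blocks, and charge only for data movement. For $2\le k\le n/\log B$, we prove that an exactly $k$-wise independent permutation costs
$$\Theta\left(n+n\min\left\{\log_m n,\ \frac{\log B}{\log\min\{m,\,2n/k\}}\right\}\right)$$
I/Os. For all $2\le k\le n$, our bounds agree within a factor $O(1+\log\log B)$. Hence, unless sorting already has linear cost, linear cost is possible exactly when both the memory size and $2N/k$ are at least $B^{1+\Omega(1)}$. The zero-error upper bound is an existence result. For $n\ge B^{20}$, a simple algorithm comes within any inverse polynomial of a zero-error distribution, in total variation over entire permutations.

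## 1. Introduction

To minimize a finite sum $F(x)=\frac1N\sum_{i=1}^N f_i(x)$, the RANDOMSHUFFLE variant of Stochastic Gradient Descent (SGD) draws a permutation of the $N$ summands in each epoch and takes one gradient step per summand in that order. When the data lives on disk, rearranging it can cost more than reading it.

The *I/O model* (Aggarwal & Vitter, 1988) measures this cost by counting transfers of $B$-element blocks between a disk and a fast memory of $M$ elements. Write $n=N/B$ and $m=M/B$. A scan takes $n$ I/Os, whereas a uniform shuffle takes $\Theta(\min\{N,n(1+\log_m n)\})$.

Afshani et al. (2026) showed that several convergence analyses of RANDOMSHUFFLE use only exact 2-wise independence. For prime $N$ and a tall cache, $M=\Omega(B^2)$, they achieve it in $O(n)$ I/Os. For larger $k$ they achieve approximate independence, with error $O(k^2B^2/N)$. They also prove that, for $N\ge B^2$, exact 2-wise independence needs $\Omega(n\log_m B)$ I/Os.

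Their exact construction uses the affine group. This approach cannot reach large $k$, because the only 6-transitive finite permutation groups are the alternating and symmetric groups. Their lower bound, in turn, says nothing once the cache is tall. This leaves the following question:

> *How much exact independence can $O(N/B)$ I/Os produce, and what does more of it cost?*

**Our contribution.** For $z\ge2$, define
$$\Phi(z)=n\left(1+\min\left\{\log_m n,\ \frac{\log B}{\log\min\{m,z\}}\right\}\right).$$
We work in the indivisibility model with free computation (Section 2.1), and prove the following for $2\le k\le n$.

- **Exact $k$-wise permutations.** There is an exactly $k$-wise independent distribution whose permutations can all be performed in $O(\Phi(2n/k))$ I/Os. With a tall cache, linear cost therefore reaches $k=N/B^{1+\varepsilon}$ for every fixed $\varepsilon>0$.

- **Lower bound.** Every exactly $k$-wise independent shuffle needs $\Omega(\Phi((2n/k)\log B))$ I/Os in expectation. This matches the upper bound for $k\le n/\log B$. In that range, exact independence costs what transposition would cost if the memory were cut to $\min\{M,2N/k\}$, unless sorting is cheaper.

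- **A samplable version.** The first result does not provide an efficient way to sample the distribution. For $n\ge B^{20}$ and any fixed $s$, we give an explicit algorithm that samples an exactly $k$-wise independent distribution except with probability $n^{-s}$.

Table 1 shows the resulting trade-off for a tall cache. The lower bound of Afshani et al. is $\Omega(n)$ in all three rows.

| Independence $k$ | Optimal number of I/Os |
|---|---|
| $n/B^{0.01}$ | $\Theta(n)$ |
| $n/2^{\sqrt{\log B}}$ | $\Theta(n\sqrt{\log B})$ |
| $n/\log B$ | $\Theta(n\log B/\log\log B)$ |

*Table 1.* The cost of exact independence for $M=B^2$ and $n\ge B^{\log B}$.

Section 2 gives definitions and related work. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats the samplable version and its use in SGD, and Section 6 concludes. Deferred proofs are in the appendices.

## 2. Preliminaries

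### 2.1. $k$-wise independence and the model

Let $\Omega_j$ be the set of $j$-tuples of distinct positions in $[N]$. A random permutation $\pi\in S_N$ is *(exactly) $k$-wise independent* if $\pi x$ is uniform on $\Omega_k$ for every $x\in\Omega_k$.

Throughout, $B,n\ge2$ and $m\ge4$ are integers, and logarithms are binary unless a base is shown. The input and the output each occupy $n$ fixed disk blocks. A read copies elements of one disk block into the initially empty memory. A write overwrites one disk block with at most $B$ elements from memory. Elements cannot be split or encoded.

A *schedule* is a sequence of I/Os that produces a permutation of the input, and a *shuffler* is a probability distribution over schedules. Choosing the schedule is free.

### 2.2. Related Work

**Permutations.** The closest work is Afshani et al. (2026). We use their alternation of block shuffles and transpositions, together with buffer shuffles in the style of CORGIPILE (Xu et al., 2024). Håstad (2006) studied row and column shuffles of a square array. Goodrich et al. (2011) analyzed the position of one element under repeated buffer shuffles with polynomially large memory.

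Kuperberg, Lovett & Peled (2017) proved that small exactly $k$-wise independent families exist, without regard to I/O cost. Alon & Lovett (2013) showed that a distribution with error $\epsilon$ is within distance $\epsilon N^{O(k)}$ of an exact one. We need a correction that tolerates a larger error and also preserves the support.

**Hashing.** Siegel (2004) proved a time–space trade-off for $k$-wise independent hash *functions*, and Larsen et al. (2023) matched it with free computation. Our lower bound adapts the underlying cell-sampling idea (see also Panigrahy, Talwar & Wieder, 2010) to I/O schedules. Our upper bound borrows the peeling argument of expander-based hashing (Siegel, 2004).

We also use a form of Floyd's (1972) potential function and the multiplicity argument of Sarnak & Xue (1991).

## 3. I/O-efficient exact $k$-wise permutations

Let $q_0$ be a sufficiently large absolute constant. Until Theorem 3.2, we fix an integer $q$ and assume
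$$q_0\le q\le B,\qquad qB\mid n,\qquad 2k\le n/q^{10}. \tag{1}$$

For $d\in\{q,B\}$, divide the array into *$d$-gates* of $d$ consecutive blocks. A permutation $P$ of the blocks defines a $d$-regular bipartite multigraph $\Gamma_d(P)$ on two copies of the set of gates. Each block $\beta$ gives an edge from the gate of $\beta$ to the gate of $P(\beta)$. Call $P$ *$d$-sparse* if every subgraph with at most $n/d^4$ vertices has an orientation with all out-degrees at most 4.

**Lemma 3.1.** *A uniformly random block permutation is $d$-sparse with probability at least $1-1/n$.*

*Proof.* See Appendix A. $\square$

Fix a $q$-sparse $P_q$ and a $B$-sparse $P_B$. We use three more operations, with fresh randomness at each use:

- $\mathsf H$ permutes the blocks uniformly and shuffles each block uniformly. Thus it is a uniform element of the group $H$ of permutations that map blocks to blocks.
- $\mathsf T$ transposes each $B$-gate, viewed as a $B\times B$ matrix whose rows are blocks.
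- $\mathsf Y$ uniformly shuffles the $qB$ elements of each $q$-gate.

Set $\delta=10^{-5}$ and $C=400/\delta$. We have not optimized any constant.

---
**Algorithm 1** SCATTER

1. Repeat $C$ times (*transposition round*): apply $\mathsf H,\mathsf T,P_B,\mathsf T,\mathsf H,\mathsf T,\mathsf H$, in this order.
2. Repeat $\lceil C\log_qB\rceil$ times (*buffer round*): apply $\mathsf H,\mathsf Y,P_q,\mathsf Y,\mathsf H$, in this order.
---

The analysis has three steps. First, in almost every run, *every* set of at most $2k$ elements is well separated at some time. Second, this makes the low-level Fourier coefficients of a product of such runs very small. Third, a slight reweighting makes those of level $1,\dots,k$ vanish.

For $x\in\Omega_j$, let $\ell_\beta(x)$ be the number of entries of $x$ in block $\beta$, and let $v(x)$ be the number of occupied blocks. An entry is *isolated* if no other entry shares its block. Let $\iota(x)$ count the isolated entries, and call $x$ *crowded* if $\iota(x)<j/32$. Define
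$$W(x)=\prod_\beta \ell_\beta(x)!,\qquad \Lambda(x)=q^{-2v(x)}\sqrt{W(x)},\qquad w(x)=\Lambda(x)^{1/1600}.$$
Since $1\le W\le B^j$ and $q\le B$, we have $\max w/\min w\le B^j$ on $\Omega_j$.

**Lemma 3.2.** *Let $1\le j\le2k$ and $x\in\Omega_j$, and let $x'$ be the image of $x$ after one round.*

*(a) For a transposition round and $j\le n/B^{10}$, $\ \Pr[x'\text{ crowded}]\le(j/N)^{\delta j}$.*

*(b) For a buffer round, $\ \mathbb E[w(x')\mathbf 1\{x'\text{ crowded}\}]\le q^{-\delta j}w(x)$.*

*Proof.* See Appendix A. $\square$

Call $f:\Omega_j\to\mathbb R$ *harmonic* if its sum over any one coordinate, with the others fixed, is zero. Permutations of $[N]$ preserve this property. The next lemma shows that an $H$-invariant harmonic function is controlled by its values on tuples with no isolated entry.

**Lemma 3.3.** *Let $j\le n/2$, let $f$ be harmonic and $H$-invariant, and let $\omega$ be either $w$ or the constant 1. Then*
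$$\sum_x\omega(x)f(x)^2\le e^{2j}\sum_{x:\,\iota(x)=0}\omega(x)f(x)^2 .$$

*Proof.* Fix a coordinate $i$ and the tuple $y$ of the other $j-1$ entries. Call an available position for entry $i$ *inner* if its block meets $y$, and *outer* otherwise. There are at least as many outer positions as inner ones.

By invariance, $f$ is constant on the outer positions. By harmonicity, $\sum_{\rm outer}f=-\sum_{\rm inner}f$. Cauchy–Schwarz then gives $\sum_{\rm outer}f^2\le\sum_{\rm inner}f^2$. The weight $\omega$ is constant on the outer positions and at least as large on each inner one. Hence
$$\sum_{\rm outer}\omega f^2\le\sum_{\rm inner}\omega f^2 .$$

Put $a_s=\sum_{\iota(x)=s}\omega(x)f(x)^2$ and $a_{-1}=0$. Sum the last inequality over all $i$ and all $y$ with $\iota(y)=s-1$. The left side counts each tuple with $\iota=s$ exactly $s$ times. The right side counts only tuples with $\iota\in\{s-1,s-2\}$, each at most $j$ times. So $sa_s\le j(a_{s-1}+a_{s-2})$.

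Induction gives $a_s\le a_0(2j)^s/s!$ for $s\le j$. Summing over $s$ proves the lemma. $\square$

A random permutation $\pi$ acts on functions on $\Omega_j$ by the averaging operator $(\mathcal Mf)(y)=\mathbb E f(\pi^{-1}y)$.

**Lemma 3.4.** *Let $1\le j\le 2k$.*

*(a) The operator of SCATTER satisfies $\|\mathcal Mf\|_2\le(j/N)^{8j}\|f\|_2$ for every harmonic $f$ on $\Omega_j$.*

*(b) Each $x\in\Omega_j$ is crowded at the end of every round with probability at most $(j/N)^{8j}$.*

*Proof.* If $j\le n/B^{10}$, consider the transposition rounds, and put $\omega=1$ and $z=N/j$. Otherwise $N/j<B^{11}$. In that case consider the buffer rounds, and put $\omega=w$ and $z=q$. In both cases the number $t$ of rounds considered satisfies $z^t\ge(N/j)^{C/11}$.

Let $\mathcal R$ be the operator of one such round. It is doubly stochastic, so $(\mathcal Rf)^2\le\mathcal R(f^2)$ pointwise. The round ends with $\mathsf H$, so $\mathcal Rf$ is $H$-invariant as well as harmonic. Lemmas 3.3 and 3.2 give
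$$\sum_y\omega(y)(\mathcal Rf)(y)^2\le e^{2j}\sum_xf(x)^2\,\mathbb E\big[\omega(x')\mathbf 1\{\iota(x')=0\}\big]\le z^{-\delta j/2}\sum_x\omega(x)f(x)^2,$$
where we used $z\ge q_0$. The remaining rounds do not increase the $\ell_2$ norm. Since $B\le N/j$,
$$\|\mathcal Mf\|_2^2\le B^jz^{-\delta tj/2}\|f\|_2^2\le(j/N)^{16j}\|f\|_2^2 .$$
For (b), iterating Lemma 3.2 bounds the probability by $B^jz^{-\delta tj}\le(j/N)^{16j}$. $\square$

Call a run of SCATTER *good* if every tuple of length $1,\dots,2k$ is uncrowded at the end of some round. The function $(j/N)^j$ decreases for $j\le N/e$, so
$$\sum_{j=1}^{2k}(j/N)^{3j}\le N^{-2}. \tag{2}$$
Being crowded depends only on the underlying set, and there are $\binom Nj\le(N/j)^{2j}$ sets of size $j$. By Lemma 3.4(b) and (2), a run is good with probability at least $1-N^{-2}$.

Let $\mu$ be the law of the output of SCATTER, and let $\mu_{\rm g}$ be its law conditioned on a good run.

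**Lemma 3.5.** *For $1\le j\le2k$ and $x,y\in\Omega_j$, $\ \Pr_{\pi\sim\mu_{\rm g}}[\pi x=y]\le(B/N)^j$.*

*Proof.* Let $r=O(\log B)$ be the number of rounds. On a good run we peel the index set $J_0=[j]$ as follows. While $J_u\neq\emptyset$, choose a round at whose end the subtuple indexed by $J_u$ is uncrowded. Assign that round to the indices of its isolated entries, and remove them to obtain $J_{u+1}$.

Then $|J_u|\le(31/32)^uj$. The chain and the assignment together form a *certificate*, and there are at most $2^{32j}r^j$ certificates.

Fix a certificate and list the indices in reverse order of removal. Let $\mathcal E_i$ be the event that both of the following hold:

- Just before the last $\mathsf H$ of its assigned round, element $x_i$ shares its block with no element listed earlier.
- Element $x_i$ finishes at $y_i$.

A good run with this certificate and with $\pi x=y$ satisfies every $\mathcal E_i$.

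We bound these events for an unconditioned run. Reveal the full trajectories of the elements listed before $i$, which determine the earlier events. This constrains each operation separately, so the operations remain independent. Now reveal every operation except the designated $\mathsf H$. If the first condition holds, this $\mathsf H$ sends the element to a uniform position among at least $(n-j)B\ge N/2$ positions. At most one of them leads to $y_i$.

Hence $\Pr[\bigcap_i\mathcal E_i]\le(2/N)^j$. Summing over certificates and dividing by $\Pr[\text{good}]\ge1/2$ gives at most $(2^{34}r/N)^j$. This is at most $(B/N)^j$ because $B\ge q_0$. $\square$

We now use standard facts about $S_N$ (Sagan, 2001). Its irreducible representations are indexed by partitions $\lambda$ of $N$ and can be taken real orthogonal. Write $d_\lambda$ for the dimension. The *level* of $\lambda$ is $N-\lambda_1$, and $\bar\lambda$ denotes $\lambda$ with its first row removed. For $\lambda$ of level $j$:

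- By Young's rule, $\lambda$ occurs in $\mathbb R^{\Omega_i}$ if and only if $i\ge j$. Its multiplicity in $\mathbb R^{\Omega_j}$ is $d_{\bar\lambda}$.
- Counting standard tableaux gives $d_\lambda\le\binom Njd_{\bar\lambda}$.

For a distribution $\rho$, write $\hat\rho(\lambda)=\mathbb E_{\pi\sim\rho}\lambda(\pi)$, and let $\|\cdot\|$ denote the operator norm.

**Lemma 3.6.** *Suppose that $\sum d_\lambda^2\|\hat\rho(\lambda)\|\le\epsilon<1/2$, where the sum is over all $\lambda$ of level $1,\dots,2k$. Then there is a function $u$ with $|u-1|\le2\epsilon$ such that $u\rho$ is an exactly $k$-wise independent distribution.*

*Proof.* Let $\mathcal D_i$ be the span of the functions $\pi\mapsto\mathbf 1\{\pi x=y\}$ with $x,y\in\Omega_i$. Equivalently, it is the span of the matrix entries of the representations of level at most $i$. A product of two members of $\mathcal D_k$ lies in $\mathcal D_{2k}$.

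For $f(\pi)=\sum_\lambda\operatorname{tr}(C_\lambda\lambda(\pi))$, let $\|f\|_A$ be the sum of the trace norms of the matrices $C_\lambda$. This is the Fourier algebra norm. It satisfies $\|f\|_\infty\le\|f\|_A$ and $\|ff'\|_A\le\|f\|_A\|f'\|_A$ (Eymard, 1964). The orthogonal projection $\Pi$ onto $\mathcal D_k$ only deletes terms, so it does not increase this norm.

The density $N!\rho$ has coefficients $C_\lambda=d_\lambda\hat\rho(\lambda)^{\top}$. Its projection onto $\mathcal D_{2k}$ is therefore $1+g$ with $\|g\|_A\le\epsilon$. So $u\mapsto1-\Pi(gu)$ is a contraction of $\mathcal D_k$. Its fixed point satisfies $\|u-1\|_A\le\epsilon/(1-\epsilon)\le2\epsilon$, and in particular $u>0$.

Let $\mathfrak U$ be the uniform distribution. For every $f\in\mathcal D_k$,
$$\mathbb E_\rho[uf]=\mathbb E_{\mathfrak U}[(1+g)uf]=\mathbb E_{\mathfrak U}[(u+\Pi(gu))f]=\mathbb E_{\mathfrak U}[f].$$
Taking $f=1$ shows that $u\rho$ is a distribution. Taking $f=\mathbf 1\{\pi x=y\}$ shows that it is $k$-wise independent. $\square$

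**Theorem 3.1.** *Assume (1). There is an exactly $k$-wise independent distribution $\nu$ with $(1-6N^{-2})\nu\le\mu^{*5}$ pointwise, where $\mu^{*5}$ is the law of five consecutive runs of SCATTER. In particular, five runs can produce every permutation in the support of $\nu$.*

*Proof.* Let $\lambda$ have level $j$, with $1\le j\le2k$. Summing over one coordinate is an equivariant map to $\mathbb R^{\Omega_{j-1}}$, which contains no copy of $\lambda$. So every copy of $\lambda$ in $\mathbb R^{\Omega_j}$ consists of harmonic functions, and Lemma 3.4(a) gives
$$\|\hat\mu(\lambda)\|\le(j/N)^{8j}.$$

By Lemma 3.5, the transition matrix of $\mu_{\rm g}$ on $\Omega_j$ has squared Frobenius norm at most $|\Omega_j|(B/N)^j\le B^j$. In a suitable orthonormal basis, it has $d_{\bar\lambda}$ diagonal blocks equal to $\hat\mu_{\rm g}(\lambda)$. Hence
$$\|\hat\mu_{\rm g}(\lambda)\|^2\le B^j/d_{\bar\lambda}.$$

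Let $\rho=\mu_{\rm g}^{*4}*\mu$. There are at most $2^j$ partitions of level $j$, and $N/j\ge B\ge2e^2$. Therefore
$$\sum_{\lambda\text{ of level }j}d_\lambda^2\|\hat\rho(\lambda)\|\le2^j\binom Nj^2B^{2j}(j/N)^{8j}\le(j/N)^{3j}.$$
By (2), Lemma 3.6 applies with $\epsilon=N^{-2}$ and gives an exact $\nu\le(1+2N^{-2})\rho$. Since $(1-N^{-2})^4\rho\le\mu^{*5}$, the theorem follows. $\square$

We now drop assumption (1).

**Theorem 3.2.** *For every $2\le k\le n$, there is an exactly $k$-wise independent shuffler that uses $O(\Phi(2n/k))$ I/Os in the worst case.*

*Proof.* Any permutation can be performed in $O(\min\{N,n(1+\log_mn)\})$ I/Os (Aggarwal & Vitter, 1988). So a uniform shuffle suffices if $B$ is bounded, if $n<B^{20}$, or if $\log_mn$ attains the minimum in $\Phi$. Assume from now on that $B$ is large and $n\ge B^{20}$. Set
$$q=\max\Big\{q_0,\ \big\lfloor\min\{m,\sqrt B,(n/k)^{1/10}\}\big\rfloor\Big\},\qquad b=\big\lfloor B/(4q_0^{10})\big\rfloor .$$
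Then $q\le b$. Add $D<qb^2\le B^3$ dummy elements so that the total $N'$ is a multiple of $qb^2$, and store $b$ elements per disk block.

The number of blocks is now $n'=N'/b=O(n)$. Since $kq^{10}\le q_0^{10}n$ and $Dq^{10}\le n$, we have
$$2(k+D)q^{10}\le4q_0^{10}n\le n'.$$
Thus (1) holds with block size $b$ and independence $k+D$. Apply Theorem 3.1 and delete the dummies in one scan.

The final positions of $k$ real elements are a function of their positions and those of the $D$ dummies before deletion. They therefore have the same law as under a uniform permutation of all $N'$ elements, which is uniform on $\Omega_k$.

A $q$-gate fits in memory, so each of $\mathsf H,\mathsf Y,P_q,P_b$ costs $O(n)$ I/Os. Each of the $O(1)$ transpositions costs $O(n(1+\log_mB))$, by sorting within each gate. The total is
$$O\big(n(1+\log_mB+\log_qB)\big)=O\left(n+\frac{n\log B}{\log\min\{m,2n/k\}}\right). \tag{3}$$
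$\square$

## 4. The Necessity of a Second Tall-Cache Condition

Throughout this section, $Q=(2n/k)\log B$. The dependence on the memory size follows from the argument of Afshani et al. (2026).

**Lemma 4.1.** *Every 2-wise independent shuffler has expected cost $\Omega(n(1+\log_m\min\{B,n\}))$.*

*Proof.* See Appendix B. $\square$

The dependence on $k$ needs a different idea. Counting schedules does not suffice, since one permutation of the blocks already carries about $n\log n$ bits. We show instead that every cheap schedule routes some $k$ elements using only $k/4$ of its I/Os. The movement of those elements then has a description that is too short.

**Lemma 4.2.** *Let $n\ge B^{20}$, let $n/B\le k\le n$, and let*
$$1\le\tau\le\frac1{160}\min\Big\{\log_mn,\ \frac{\log B}{\log Q}\Big\}.$$
*There is a family $\mathcal F$ of at most $N^{k/2}$ injections, each from a $k$-subset of $[N]$ into $[N]$, such that every permutation produced with at most $\tau n$ I/Os extends a member of $\mathcal F$.*

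*Proof.* The hypothesis forces $B\ge2^{160}$. Take a schedule with at most $\tau n$ I/Os. Append a pass that reads and rewrites every output block. Add idle I/Os to reach exactly $T=\sigma n$ I/Os, where $\sigma=\lceil\tau\rceil+2\le4\tau$.

*Typical elements.* Trace each output element back to the input. Its route is a sequence of *visits* to memory, each starting with a read and ending with a write. The *duration* of a visit is the difference between the indices of these two I/Os.

A write ends at most $B$ visits, so there are at most $TB=\sigma N$ visits. At most $M$ visits are in progress between consecutive I/Os, so the total duration is at most $TM=\sigma mN$. Hence at least $N/2$ elements have at most $4\sigma$ visits and total duration at most $4\sigma m$. Call them *typical*.

*Sampling.* Choose $t=\lfloor k/4\rfloor$ of the $T$ I/Os uniformly at random. Since $k\ge B^{19}$, we have $t-8\sigma\ge k/8$. Also $8\sigma n/k\le Q$. So the whole route of a typical element is sampled with probability at least
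$$\Big(\frac{t-8\sigma}{T}\Big)^{8\sigma}\ge Q^{-32\tau}\ge B^{-1/5}\ge\frac2B .$$
Some sample therefore contains the whole routes of at least $N/B\ge k$ typical elements. Fix such a sample and $k$ such elements.

*Encoding.* Number the sampled I/Os $1,\dots,t$ in time order, and record three things.

1. One symbol for each sampled I/O. For a read, it is the original input block being read or the number of the sampled write that produced the block. For a write of the appended pass, it is the output block. In all other cases it is blank. There are at most $2n+t+1\le N$ symbols.
2. For each sampled I/O, the number of chosen elements whose routes end there. There are at most $2^{k+t}\le4^k$ possibilities.
3. For each chosen element, listed in order of last write, its offsets in its input and output blocks. We also record, for each of its visits from last to first, the difference between the numbers of the write and the read. Each difference lies in $[1,4\sigma m]$, so there are at most $B^2(5\sigma m)^{4\sigma}$ possibilities per element.

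This record determines the input and output positions of each chosen element. Start from its last write, whose symbol names the output block. Subtract the recorded difference to find the read. The symbol of that read names either the input block or the previous write on the route, and in the second case we repeat.

Let $\mathcal F$ consist of all injections that arise in this way from some schedule. Since $5\sigma\le Q$, we have $(5\sigma m)^{4\sigma}\le(Qm)^{16\tau}\le(Bn)^{1/10}=N^{1/10}$. Also $B^2\le N^{1/10}$. Therefore
$$|\mathcal F|\le N^{k/4}\big(4N^{1/5}\big)^k\le N^{k/2}.\qquad\square$$

**Theorem 4.1.** *For every $2\le k\le n$, every exactly $k$-wise independent shuffler has expected cost $\Omega(\Phi(Q))$.*

*Proof.* If $n<B^{20}$, or $k<n/B$, or $m\le Q$, then $\Phi(Q)=O(n(1+\log_m\min\{B,n\}))$, and Lemma 4.1 suffices.

Otherwise put $\tau=\frac1{160}\min\{\log_mn,\log B/\log Q\}$, so that $\Phi(Q)=n(1+160\tau)$. If $\tau<1$, Lemma 4.1 again suffices.

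Suppose that $\tau\ge1$ and that the expected cost is at most $\tau n/2$. By Markov's inequality and Lemma 4.2, the output extends a member of $\mathcal F$ with probability at least $1/2$. Under $k$-wise independence, this probability is at most
$$\frac{N^{k/2}}{N(N-1)\cdots(N-k+1)}\le\Big(\frac2{\sqrt N}\Big)^k<\frac12,$$
a contradiction. $\square$

The last step has room to spare: such a cheap shuffler gives some placement of $k$ elements at least $\frac12(\sqrt N/2)^k$ times its uniform probability. The argument does not, however, rule out an inverse-polynomial additive error.

**Corollary 4.1.** *For $2\le k\le n/\log B$, the optimal cost of exact $k$-wise independence is $\Theta(\Phi(2n/k))$. For $2\le k\le n$, the optimal cost is $O(n)$ if and only if $n\le m^{O(1)}$ or*
$$\min\{M,\,2N/k\}\ge B^{1+\Omega(1)}.$$

*Proof.* Combine Theorems 3.2 and 4.1. If $k\le n/\log B$, then $Q\le(2n/k)^2$, so the bounds match. For the second claim, $Q\ge B^{\Omega(1)}$ is equivalent to $2n/k\ge B^{\Omega(1)}$, because $2n/k\ge2$ and $\log B=B^{o(1)}$. $\square$

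For every $k\le n$, the definition of $\Phi$ gives $\Phi(2n/k)\le(1+\log\log B)\,\Phi(Q)$, which bounds the remaining gap.

## 5. SGD with a samplable shuffle

We do not know how to perform the conditioning and reweighting of Section 3 efficiently. Omitting both changes the distribution very little.

**Theorem 5.1.** *Let $n\ge B^{20}$ and $2\le k\le n$, and let $s\ge1$ be a fixed integer. There is an explicit algorithm whose output law is $(1-n^{-s})\nu+n^{-s}\nu'$, where $\nu$ is exactly $k$-wise independent and $\nu'$ is some distribution. Its number of I/Os, including those spent on choosing the permutation, is bounded by the right side of (3).*

*Proof.* For bounded $B$, use the Fisher–Yates shuffle. Otherwise pad as in Theorem 3.2, draw $P_q$ and $P_b$ uniformly, run SCATTER five times, and delete the dummies. Each block permutation can be drawn by Fisher–Yates, stored as a table, and applied in $O(n)$ I/Os.

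A mixture of exactly $k$-wise independent distributions is again exact. By Lemma 3.1 and Theorem 3.1, the output law is therefore a mixture that gives weight at least $1-2/n'-6/N'^2\ge1-1/n$ to an exact distribution.

Repeat the whole procedure $s$ times independently. A product of independent permutations is $k$-wise independent as soon as one factor is. The remaining weight is thus at most $n^{-s}$. $\square$

Suppose that a guarantee for $L$ epochs of SGD holds with probability $1-\gamma$ whenever the epochs use independent, exactly $k$-wise independent permutations. By coupling, it holds for this algorithm with probability at least $1-\gamma-Ln^{-s}$. The convergence proof needs no change.

## 6. Conclusion and Future Work

In the indivisibility model with free computation, we have determined the cost of exact $k$-wise independence for $2\le k\le n/\log B$, and characterized when it is linear for $2\le k\le n$. A tall cache alone is not enough: the quantity $2N/k$ must be tall as well, unless sorting already has linear cost.

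Three questions remain. The first is to close the $O(\log\log B)$ gap for $k$ near $n$ and to treat larger $k$. The second is to sample a zero-error schedule efficiently within the same I/O bound. The third is whether the lower bound survives when elements may be encoded.

## References

- Afshani, P., Chowdhury, R., Goswami, M., Schou, J. K. R., Silvestri, F., and Tognon, M. The benefits of full data shuffle, now with optimal I/O cost: $k$-wise independence and matrix transposition to the rescue. *ICML*, 2026.
- Aggarwal, A. and Vitter, J. S. The input/output complexity of sorting and related problems. *Commun. ACM*, 1988.
- Alon, N. and Lovett, S. Almost $k$-wise vs. $k$-wise independent permutations, and uniformity for general group actions. *Theory of Computing*, 2013.
- Eymard, P. L'algèbre de Fourier d'un groupe localement compact. *Bull. Soc. Math. France*, 1964.
- Floyd, R. W. Permuting information in idealized two-level storage. *Complexity of Computer Computations*, 1972.
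- Goodrich, M. T., Mitzenmacher, M., Ohrimenko, O., and Tamassia, R. Oblivious storage with low I/O overhead. arXiv:1110.1851, 2011.
- Håstad, J. The square lattice shuffle. *Random Structures & Algorithms*, 2006.
- Kuperberg, G., Lovett, S., and Peled, R. Probabilistic existence of regular combinatorial structures. *GAFA*, 2017.
- Larsen, K. G., Pagh, R., Persiano, G., Pitassi, T., Yeo, K., and Zamir, O. Optimal non-adaptive cell probe dictionaries and hashing. arXiv:2308.16042, 2023.
- Panigrahy, R., Talwar, K., and Wieder, U. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- Sagan, B. E. *The Symmetric Group*, 2nd edition. Springer, 2001.
- Sarnak, P. and Xue, X. Bounds for multiplicities of automorphic representations. *Duke Math. J.*, 1991.
- Siegel, A. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 2004.
- Xu, L., et al. Stochastic gradient descent without full data shuffle: with applications to in-database machine learning and deep learning systems. *VLDB Journal*, 2024.

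## A. Omitted proofs from Section 3

*Proof of Lemma 3.1.* Let $2\le u\le n/d^4$. The probability that some $u$ vertices span at least $4u$ edges is at most
$$\binom{2n/d}{u}\binom{du}{4u}\Big(\frac{du}n\Big)^{4u}\le\Big(d^8\frac{u^3}{n^3}\Big)^u\le\Big(\frac un\Big)^u\le\frac4{n^2}.$$
The sum over $u$ is at most $1/n$. Outside this event, in any subgraph with at most $n/d^4$ vertices, every edge set $F$ touches at least $|F|/4$ vertices. By Hall's theorem, we can assign each edge to one of its endpoints so that no vertex receives more than 4 edges. Orient each edge away from its assigned endpoint. $\square$

Both parts of Lemma 3.2 use the following estimate.

**Lemma A.1.** *Fix a graph of maximum degree at most $\Delta$ on the $n$ blocks, and a set of at most $j$ blocks, where $\Delta\ge1$ and $2\Delta j\le n$. Permute the blocks uniformly. Call a block of the set* conflicted *if its image is adjacent to the image of another block of the set. For $u>0$, the probability that at least $u$ blocks are conflicted is at most $2^j(2\Delta j/n)^{u/2}$.*

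*Proof.* Two-color a spanning forest of the graph induced on the images of the conflicted blocks, and take the larger color class. This gives a subset $I$ of at least $u/2$ blocks, each of whose images is adjacent to the image of a block of the set outside $I$.

There are at most $2^j$ choices for $I$. For a fixed $I$, reveal the other images first. Each block of $I$ must then land on one of at most $\Delta j$ blocks, out of at least $n/2$ available ones. $\square$

*Proof of Lemma 3.2(a).* Let $G$ be the fixed permutation given by $\mathsf T,P_B,\mathsf T$. Let $y$ be the image of $x$ after the first $\mathsf H$ and $G$. We first show that
$$j\le4v(x)+4v(y). \tag{4}$$

After the first transposition, each entry lies in a block, that is, on an edge of $\Gamma_B(P_B)$. These edges touch at most $2j\le n/B^4$ vertices, so we can orient them with out-degrees at most 4.

A transposition sends exactly one element from each block of a gate to each block of that gate. So each of the $v(x)$ occupied blocks contributes at most 4 entries to edges oriented from left to right. Symmetrically, at most $4v(y)$ entries lie on edges oriented from right to left. This proves (4).

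For any fixed permutation of $[N]$, join two blocks if they send elements to a common block. This graph has degree at most $B^2$. We apply Lemma A.1 to the graph of $G$ at the first $\mathsf H$, and to the graph of $\mathsf T$ at the second $\mathsf H$. Since $j\le n/B^{10}$, we have $2B^2j/n\le(j/N)^{1/2}$. So both steps have fewer than $j/32$ conflicted blocks, except with probability at most
$$2\cdot2^j(j/N)^{j/128}\le(j/N)^{\delta j}.$$

Assume that both do. If $v(x)<j/8$, then $v(y)>j/8$ by (4). If $v(x)\ge j/8$, then the unconflicted blocks send their entries to disjoint sets of blocks, so $v(y)\ge j/16$. In the last transposition, the entries of every unconflicted block become isolated. Hence $\iota(x')\ge j/16-j/32=j/32$. $\square$

*Proof of Lemma 3.2(b).* We first prove
$$\mathbb E\,\Lambda(x')\le q^{-3j/8}\,q^{2v(x)}\Lambda(x). \tag{5}$$
Since $\Lambda$ and $v$ are $H$-invariant, it suffices to analyze $\mathsf Y,P_q,\mathsf Y$.

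Let $E$ be the biadjacency matrix of $\Gamma_q(P_q)$. A single element moves from block $\beta$ to block $\beta'$ with probability
$$A(\beta,\beta')=E(\mathrm{gate}(\beta),\mathrm{gate}(\beta'))/q^2 .$$

Let $U,U'$ be sets of at most $j$ blocks each. Their gates number at most $2j\le n/q^4$. By sparsity, the restriction of $E$ to these gates is a sum of two nonnegative matrices. One has row sums at most 4 and column sums at most $q$, and the other has these bounds reversed. Each has norm at most $2\sqrt q$ by the Schur test. The matrix $A$ is the tensor product of $E/q^2$ with the $q\times q$ all-ones matrix, so
$$\|A_{U,U'}\|\le4/\sqrt q .$$

A uniform shuffle of $a$ positions puts $s$ given elements in given places with probability $(a-s)!/a!\le(e/a)^s$. Applying this to both uses of $\mathsf Y$, the entries move from blocks $(\beta_i)$ to blocks $(\beta_i')$ with probability at most $e^{2j}\prod_iA(\beta_i,\beta_i')$.

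For an occupancy vector $\ell$, let $\mathcal O_\ell\subseteq[n]^j$ be the set of block sequences with that occupancy. Then $|\mathcal O_\ell|=j!/W(\ell)$. The sum of $\prod_iA(\beta_i,\beta_i')$ over $\beta'\in\mathcal O_{\ell'}$ is the same for all $\beta\in\mathcal O_\ell$. Taking $U,U'$ to be the supports of $\ell,\ell'$, we obtain
$$\Pr[\ell\to\ell']\le e^{2j}\,\frac{\langle\mathbf 1_{\mathcal O_\ell},A^{\otimes j}\mathbf 1_{\mathcal O_{\ell'}}\rangle}{|\mathcal O_\ell|}\le\Big(\frac{4e^2}{\sqrt q}\Big)^j\sqrt{\frac{W(\ell)}{W(\ell')}} .$$

At most $q^2j$ blocks are reachable, and at most $2^j$ vectors $\ell'$ have a given support. Therefore
$$\mathbb E\,\Lambda(x')\le\Big(\frac{4e^2}{\sqrt q}\Big)^j\sqrt{W(x)}\;2^j(1+q^{-2})^{q^2j}\le\Big(\frac{8e^3}{\sqrt q}\Big)^j\sqrt{W(x)} .$$
This gives (5) for $q\ge q_0$. We now distinguish two cases.

*Case $v(x)<j/8$.* By (5) and Jensen's inequality, $\mathbb E\,w(x')\le q^{-j/12800}w(x)$, which suffices.

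*Case $v(x)\ge j/8$.* Call a block *light* if it holds between 1 and 16 entries. At least $j/16$ blocks are light. Join two blocks if their gates are equal or have a common neighbor in $\Gamma_q(P_q)$. This graph has degree at most $q^3$, and $2q^3j/n\le1/q$. By Lemma A.1, the first $\mathsf H$ leaves fewer than $j/64$ conflicted blocks, except with probability at most $2^jq^{-j/128}$.

Condition on that $\mathsf H$. The entries of an unconflicted block never share a gate with other entries, and different unconflicted blocks are acted on by independent gate shuffles. For a light unconflicted block, the probability that two of its entries finish in a common block is at most $\binom{16}2/q=120/q$. This happens for fewer than $j/64$ such blocks, except with probability at most $2^j(120/q)^{j/64}$.

Outside these two exceptional events, at least $j/32$ light blocks have all their entries isolated in $x'$. So for $q\ge q_0$,
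$$\Pr[x'\text{ crowded}]\le2^jq^{-j/128}+2^j(120/q)^{j/64}\le q^{-j/200}.$$
By (5), $v(x)\le j$ and Jensen's inequality, $\mathbb E\,w(x')^2\le q^{j/400}w(x)^2$. Cauchy–Schwarz now gives
$$\mathbb E[w(x')\mathbf 1\{x'\text{ crowded}\}]\le q^{j/800-j/400}w(x)\le q^{-\delta j}w(x).\qquad\square$$

## B. Omitted proofs from Section 4

*Proof of Lemma 4.1.* We use Lemma 5.1 of Afshani et al. (2026), in the following form. There are constants $c_1,C_1>0$ such that, whenever a permutation is produced with at most $\tau n$ I/Os and $\tau\ge1$, at least $c_1n$ input blocks each share at least $B/m^{C_1\tau}$ elements with some output block.

Write the expected cost as $\tau n/2$. The first element of an input block finishes at a different disk address with probability at least $1-1/n\ge1/2$. That block must then be read, so $\tau\ge1$.

Put $s=B/m^{C_1\tau}$. If $s<2$, then $m^{C_1\tau}>B/2$. Otherwise, count the ordered pairs of distinct elements that share both an input block and an output block. With probability at least $1/2$ the cost is at most $\tau n$, and then there are at least $c_1ns^2/2$ such pairs. By 2-wise independence, their expected number is $N(B-1)^2/(N-1)\le B^2$. Hence $m^{2C_1\tau}\ge c_1n/4$.

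In either case, together with $\tau\ge1$, we get $\tau=\Omega(1+\log_m\min\{B,n\})$. $\square$
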